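# A Compact Test for Optimality: Lagrange Multipliers in a Polymatroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convex program

$$\text{(P)}\qquad \mu=\inf\{f(x): g^k(x)\le 0,\ k=1,\dots,m\},$$

where all functions are differentiable and convex on $\mathbb R^n$ and the constraints are faithfully convex. No constraint qualification is assumed. We show that the Kuhn–Tucker equations extend continuously to a compact polytope of multipliers, the polymatroid determined by the cones of directions of constancy. The extended equations are necessary and sufficient for optimality and do not involve the equality set. If (P) is infeasible, they characterize the solutions with lexicographically least violation. Their residual equals a structured backward error, up to a factor depending only on the cones of constancy. The multiplier set of a solution is compact and contractible, although it need not be convex.

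**Key Words.** Characterization of optimality, Lagrange multipliers, faithfully convex functions, cones of directions of constancy, polymatroids, backward error.

## 1. Introduction

Consider Program (P), with index set $\mathcal P=\{1,\dots,m\}$. Throughout, $f$ and the $g^k$ are differentiable and convex. Each $g^k$ is nonconstant and *faithfully convex*: if it is affine on a segment, then it is affine on the line through that segment. Analytic convex constraints have this property.

When Slater's condition fails, a solution may have no Kuhn–Tucker multipliers, while every feasible point satisfies the Fritz John conditions. The characterizations in Refs. 1–2 remain exact. They first identify the set $\mathcal P^=$ of constraints that vanish on the feasible set, and then impose a multiplier relation on a subspace. Wolkowicz (Ref. 3) showed that one may use the cone of constancy of a single function $\sum_{k\in\mathcal P^=}\alpha_kg^k$, with arbitrary positive weights, and he studied the best choice of these weights. However, $\mathcal P^=$ and the subspace can jump under arbitrarily small perturbations, and the multipliers have no bound in advance.

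Wolkowicz's construction suggests treating weights and multipliers alike, as the coefficients of one function

$$h=\alpha_0f+\sum_{k\in\mathcal P}\alpha_kg^k .$$

*What do the equations $\nabla h(x)=0$ converge to when ratios of the coefficients tend to $0$ or $\infty$? Do the limits form a test for optimality by themselves?*

In this paper, we show that they do. The limits are parametrized by a polytope $B$ of dimension $m$, and they have the form

$$W_0(\beta)\nabla f(x)+\sum_{k\in\mathcal P}W_k(\beta)\nabla g^k(x)=0,\qquad \beta\in B. \tag{1}$$

The matrices $W_k(\beta)$ sum to the identity, are Lipschitz in $\beta$, and depend only on the cones of constancy. A feasible $x$ is optimal iff (1) has a solution with $\beta_kg^k(x)=0$ for all $k\in\mathcal P$ (Theorem 3.1). Thus the test has the exactness of Refs. 1–3 and the compactness of the Fritz John conditions.

In Section 4, we show that the residual measures how far the data must move to make $x$ optimal. We also reformulate bilevel programs exactly, without Slater's condition, when the lower-level cones of constancy do not depend on the parameter. In Section 5, we prove that the multiplier set is contractible. Under a condition on the dimensions of the cones and a Lipschitz condition on the gradients, it is generically a single point, for all right-hand sides at once.

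Other exact conditions without constraint qualification use facial reduction (Refs. 4–5), extended duals (Ref. 6), or sequences of possibly unbounded multipliers (Ref. 7). The enhanced Fritz John conditions of Ref. 8 add a condition on a sequence of nearby points. Several of these apply to more general programs than ours. To our knowledge, none gives an exact test by fixed continuous equations with multipliers in a compact set.

The ingredients of Section 2 come from elsewhere. Limits of weighted least squares are the layered least squares of Vavasis and Ye (Ref. 9). Matroid polytopes parametrize closures of torus orbits (Ref. 10), and the trace coordinates used below appear in Barthe's scaling theorem (Ref. 11). The layered certificates in Section 3 are those of the Abrams–Kerzner recursion (Ref. 1).

## 2. Preliminaries

By Ref. 12, $g^k(x)=\varphi^k(A_kx)+a^k\cdot x$, where $A_k$ is a matrix and $\varphi^k$ is strictly convex on its range. The cone of directions of constancy of $g^k$ is therefore the subspace

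$$D_k=\mathcal N(A_k)\cap(a^k)^\perp ,$$

where $\mathcal N$ denotes null space. The function $g^k$ is invariant under translation by $D_k$, and

$$g^k\text{ constant on }[x,y]\ \Longrightarrow\ y-x\in D_k. \tag{2}$$

Put $E=\{0\}\cup\mathcal P$, $g^0=f$ and $D_0=\{0\}$. Let $V_k=D_k^\perp$, and let $P_k$ be the orthogonal projector onto $V_k$. For $S\subset E$, write

$$D_S=\bigcap_{k\in S}D_k,\qquad V_S=D_S^\perp,\qquad r(S)=\dim V_S,\qquad \beta(S)=\sum_{k\in S}\beta_k,$$

with $D_\varnothing=\mathbb R^n$. The tuple $v(x)=(\nabla g^k(x))_{k\in E}$ lies in $\mathcal V=\prod_{k\in E}V_k$, which we norm by $\max_k\|v_k\|$.

The *multiplier polytope* is the base polytope of the submodular function $r$:

$$B=\{\beta\in\mathbb R^E:\ \beta(E)=n,\ \beta(S)\le r(S)\text{ for all }S\subset E\}.$$

Deleting $\beta_0$ identifies $B$ with the $m$-dimensional polymatroid

$$\{\beta\in\mathbb R^m_+:\ \beta(S)\le\operatorname{codim}D_S\text{ for all }S\subset\mathcal P\}.$$

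For an ordered partition $\mathcal T=(T_1,\dots,T_q)$ of $E$, let $B(\mathcal T)$ be the face on which the inequalities for all the sets $T_1\cup\dots\cup T_j$ are tight. We use three known results.

**Theorem 2.1** (Ref. 13). If $w\in\mathbb R^E$ takes the values $t_1>\dots>t_q$ on $T_1,\dots,T_q$, then $B(\mathcal T)$ is the set of maximizers of $w\cdot\beta$ on $B$. The vertices of $B$ are the vectors of successive increments of $r$ along the orderings of $E$.

**Theorem 2.2** (e.g., Ref. 14). Let $A$ have full column rank, and let $\Delta$ be a positive diagonal matrix. Then

$$(A^t\Delta A)^{-1}A^t\Delta=\sum_Jp_JA_J^{-1}I_J .$$

Here $J$ runs over the sets of rows for which $A_J$ is square and nonsingular, $I_J$ selects the coordinates in $J$, and $p$ is the probability vector proportional to $(\det A_J)^2\det\Delta_J$. In particular, the left-hand side is bounded independently of $\Delta$.

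**Theorem 2.3** (e.g., Ref. 15). Let $(e^J)$ be a finite family in $\mathbb R^E$, and let $\delta_J>0$. For $\alpha>0$, let $p(\alpha)$ be the probability vector proportional to $\delta_J\alpha^{e^J}$, where $\alpha^e=\prod_k\alpha_k^{e_k}$. The map $p\mapsto\sum_Jp_Je^J$ sends the closure of $\{p(\alpha)\}$ homeomorphically onto $\operatorname{conv}\{e^J\}$. It sends $\{p(\alpha)\}$ diffeomorphically onto the relative interior.

For positive $\alpha\in\mathbb R^E$, define

$$W_k^\alpha=\alpha_k\Big(\sum_{l\in E}\alpha_lP_l\Big)^{-1}P_k,\qquad b_k(\alpha)=\operatorname{tr}W_k^\alpha .$$

We write $Wv=\sum_kW_kv_k$ for $v\in\mathcal V$. Thus $W^\alpha v(x)=0$ is equivalent to $\nabla h(x)=0$.

**Lemma 2.1.** There is a unique continuous map $\beta\mapsto W(\beta)$ on $B$ with $W(b(\alpha))=W^\alpha$ for all $\alpha>0$. It is Lipschitz and semialgebraic, and

$$\sum_kW_k(\beta)=I,\qquad W_k(\beta)P_k=W_k(\beta),\qquad \operatorname{tr}W_k(\beta)=\beta_k. \tag{3}$$

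Moreover, $\mathcal N(W(\beta))\subset\mathcal N(W(\beta'))$ implies $\beta=\beta'$.

**Proof.** Let $A$ have one block of rows for each $k\in E$, consisting of an orthonormal basis of $V_k$. Let $\Delta$ equal $\alpha_k$ on block $k$. In these bases, $W^\alpha$ is the matrix of Theorem 2.2. If $e^J_k$ counts the rows of $J$ in block $k$, and $\delta_J=(\det A_J)^2$, we get

$$W^\alpha=\sum_Jp_J(\alpha)A_J^{-1}I_J,\qquad b(\alpha)=\sum_Jp_J(\alpha)e^J. \tag{4}$$

Each $e^J$ lies in $B$. Choosing rows greedily, block by block, produces every vertex of $B$. Hence $\operatorname{conv}\{e^J\}=B$. By Theorem 2.3, $p$, and therefore $W$, is a continuous function of $\beta\in B$. Its graph is the closure of the image of a rational map, so it is semialgebraic. The identities (3) pass to the limit.

For the Lipschitz property, let $G$ have rows $(e^J)^t$. It has full column rank, since $B$ has dimension $m$ and its affine hull misses the origin. Along a smooth path $\alpha=\exp\theta$,

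$$\dot p=\Delta' Gy,\qquad \Delta'=\operatorname{diag}p,\qquad y=\dot\theta-n^{-1}(\beta\cdot\dot\theta)\mathbf 1 .$$

Since $\dot\beta=G^t\dot p$, we obtain $\dot p=\Delta'G(G^t\Delta'G)^{-1}\dot\beta$. This matrix is uniformly bounded, by Theorem 2.2. Integrating along segments in the relative interior of $B$ proves the Lipschitz property.

Finally, let $v\in\mathcal V$ and $d=W(\beta)v$. By (3), $(v_k-P_kd)_k\in\mathcal N(W(\beta))$. The assumed inclusion gives $W(\beta')v=d$. So $W(\beta')=W(\beta)$, and we take traces. □

We next describe $W$ on the boundary of $B$. Let $\Omega(E)$ be the closure, in $[0,\infty]^{E\times E}$, of the arrays of ratios $(\alpha_k/\alpha_l)$, $\alpha>0$. Its elements are called *layered weights*. Such an element consists of an ordered partition $(S_1,\dots,S_s)$ of $E$ into *layers*, together with positive weights $\alpha_k$, determined up to one factor in each layer. Earlier layers are infinitely heavier than later ones. Put $R_j=S_1\cup\dots\cup S_j$ and $R_0=\varnothing$.

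A layered weight *certifies* $v\in\mathcal V$ if

$$\sum_{k\in S_j}\alpha_kv_k\in V_{R_{j-1}},\qquad j=1,\dots,s. \tag{5}$$

Let $\Omega(\mathcal T)\cong\prod_j\Omega(T_j)$ be the compact set of layered weights whose layers subdivide $T_1$, then $T_2$, and so on. Those whose layers are exactly $\mathcal T$ are dense in it.

**Lemma 2.2.** The map $b$ extends to a continuous semialgebraic map $\pi:\Omega(E)\to B$ with the following properties.

(i) The vector $d=W(\pi\omega)v$ is the unique solution of

$$\sum_{k\in S_j}\alpha_k(v_k-P_kd)\in V_{R_{j-1}},\qquad j=1,\dots,s. \tag{6}$$

In particular, $W(\pi\omega)v=0$ iff $\omega$ certifies $v$.

(ii) If $\omega$ has layers $\mathcal T$, then $\pi\omega$ is the mean of those $e^J$ that lie in $B(\mathcal T)$, with probabilities proportional to $\delta_J\alpha^{e^J}$.

(iii) $\pi$ maps $\Omega(\mathcal T)$ onto $B(\mathcal T)$.

**Proof.** Let positive weights $\alpha^i$ converge to $\omega$. The vectors $d^i=W^{\alpha^i}v$ are bounded and satisfy

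$$\sum_k\alpha_k^i(v_k-P_kd^i)=0 .$$

Take the inner product with any vector in $D_{R_{j-1}}$, and divide by $\alpha^i_l$ for a fixed $l\in S_j$. In the limit, every cluster point of $(d^i)$ satisfies (6).

Let $z$ be the difference of two solutions of (6). If $z\in D_{R_{j-1}}$, then the $j$th relation gives $\sum_{k\in S_j}\alpha_k\|P_kz\|^2=0$, so $z\in D_{R_j}$. By induction, $z\in D_E=\{0\}$. Thus $W^\alpha$ and its traces have limits at every $\omega$. This gives the continuous extension and (i). Its graph is again the closure of a semialgebraic set.

For (ii), use the weights $\varepsilon^j\alpha_k$, $k\in T_j$, in (4), and let $\varepsilon\downarrow0$. The surviving terms are those that minimize $\sum_jj\,e^J(T_j)$. By Theorem 2.1, these are the terms with $e^J\in B(\mathcal T)$.

By (ii) and Theorem 2.3, the weights with layers exactly $\mathcal T$ are mapped onto the relative interior of $B(\mathcal T)$. Taking closures gives (iii). □

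## 3. Compact Test for Optimality

Put $w(x)=(0,g^1(x),\dots,g^m(x))$. The *multiplier set* at $x$ is

$$\Lambda(x)=\{\beta\in B:\ W(\beta)v(x)=0,\ \ w(x)\cdot\beta\ge w(x)\cdot\beta'\text{ for all }\beta'\in B\}.$$

If $x$ is feasible, the maximum of $w(x)\cdot\beta'$ is $0$. The second condition is then complementary slackness.

Let $\sigma(x)$ list the violations $g^k(x)_+=\max\{g^k(x),0\}$ in nonincreasing order. A *least-violation solution* is a lexicographic minimizer of $(\sigma(x),f(x))$ over $\mathbb R^n$. If (P) is feasible, these are exactly its solutions.

**Theorem 3.1.** A point $x$ is a least-violation solution iff $\Lambda(x)\ne\varnothing$. In particular, a feasible $x$ solves Program (P) iff the system

$$\sum_{k\in E}W_k(\beta)\nabla g^k(x)=0,\qquad \beta\in B,\qquad \beta_kg^k(x)=0\quad(k\in\mathcal P) \tag{7}$$

is consistent.

**Proof.** Let $\mathcal T$ be the partition of $E$ into the level sets of $w(x)$, in decreasing order. By Theorem 2.1 and Lemma 2.2, $\Lambda(x)\ne\varnothing$ iff some $\omega\in\Omega(\mathcal T)$ certifies $v(x)$.

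Suppose that such an $\omega$ exists, and let $S_q$ be its layer containing $0$. Let $\sigma(y)\le\sigma(x)$ lexicographically. We show by induction that

$$y-x\in D_{R_{j-1}},\qquad j=1,\dots,q. \tag{8}$$

Assume (8) for some $j\le q$, and let $t\ge0$ be the value of $w(x)$ on $S_j$. The constraints in $R_{j-1}$ have the same values at $x$ and $y$, and these values are at least $t$. The other constraints are at most $t$ at $x$. They are also at most $t$ at $y$, since otherwise $\sigma(y)$ would exceed $\sigma(x)$ lexicographically. By convexity,

$$g^k(z)\le t=g^k(x),\qquad z\in[x,y],\quad k\in S_j\setminus\{0\}. \tag{9}$$

On the other hand, (5) and (8) show that the gradient of $h_j=\sum_{k\in S_j}\alpha_kg^k$ at $x$ is orthogonal to $y-x$. Hence

$$h_j(z)\ge h_j(x),\qquad z\in[x,y]. \tag{10}$$

If $j<q$, then (9) and (10) force each $g^k$, $k\in S_j$, to be constant on $[x,y]$. By (2), this proves (8) for $j+1$. If $j=q$, then $t=0$, so $\sigma(y)=\sigma(x)$, and (9) and (10) give $f(y)\ge f(x)$. Thus $x$ is a least-violation solution.

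Conversely, let $x$ be a least-violation solution. We construct the layers in order. Let $R$ be the union of those constructed so far, and suppose that $0\notin R$. Let $t\ge0$ be the largest value of $w(x)$ on $E\setminus R$, attained on the set $T$.

There is no $d\in D_R$ with $\nabla g^k(x)\cdot d<0$ for all $k\in T$. Indeed, a short step along such a $d$ would leave the constraints in $R$ unchanged. If $t>0$, it would bring all other constraints below $t$, and so decrease $\sigma$. If $t=0$, then $0\in T$, and the step would preserve $\sigma$ and decrease $f$.

By Gordan's theorem, there is a nonzero $\alpha\ge0$ on $T$ with

$$\sum_{k\in T}\alpha_k\nabla g^k(x)\in V_R .$$

Take its support as the next layer. After finitely many steps, a layer contains $0$. From then on $V_R=\mathbb R^n$, and (5) holds automatically. Place the remaining indices in layers by decreasing value of $w(x)$. This gives a certificate in $\Omega(\mathcal T)$. □

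For affine constraints and positive violations, the conditions (5) are of the kind used by Kohlberg (Ref. 16) to characterize the nucleolus.

**Remark 3.1.** Let $x$ be feasible, let $\omega$ and $q$ be as in the proof, and put $\beta=\pi\omega$. Apply (6) to $v=(z,0,\dots,0)$. The first $q-1$ relations say that $d\in D_{R_{q-1}}$. The $q$th is a positive definite system on this subspace. Therefore the range of $W_0(\beta)$ is $D_{R_{q-1}}$, and

$$f(y)+\sum_{k\in S_q\setminus\{0\}}(\alpha_k/\alpha_0)g^k(y)\ge\mu,\qquad y\in x+\operatorname{range}W_0(\beta).$$

By (8), $R_{q-1}\subset\mathcal P^=$. So the multiplier $\beta$ itself supplies a subspace on which the Lagrange relation holds. In particular, Kuhn–Tucker multipliers exist iff $W_0(\beta)$ is nonsingular for some $\beta\in\Lambda(x)$.

If all constraints are strictly convex, then $B$ is a simplex and $W_k(\beta)=(\beta_k/n)I$. In this case (7) is the Fritz John system. In general, the Fritz John equations can lose rank when $\alpha_0=0$, whereas (1) always consists of $n$ independent equations on $\mathcal V$. The next result shows that this requirement determines $B$.

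**Proposition 3.1.** In the Grassmannian of subspaces of $\mathcal V$ of codimension $n$, consider the Kuhn–Tucker subspaces

$$\Big\{v:\ v_0+\sum_{k\in\mathcal P}\lambda_kv_k=0\Big\},\qquad\lambda>0 .$$

The map $\beta\mapsto\mathcal N(W(\beta))$ is a homeomorphism of $B$ onto their closure. Hence every compact family of such subspaces that contains the Kuhn–Tucker subspaces contains all those in (1).

**Proof.** By (3), $W(\beta)$ has rank $n$, so the map is continuous. It is injective by Lemma 2.1, and $B$ is compact. The dense set of points $b(1,\lambda)$ is mapped onto the Kuhn–Tucker subspaces. □

**Example 3.1.** On $\mathbb R^3$, let $g^1(x)=x_1^2$ and $g^2(x)=x_2^2-x_1$. The feasible set is the $x_3$-axis, and $B$ is the trapezoid

$$0\le\beta_1\le1,\qquad \beta_2\ge0,\qquad \beta_1+\beta_2\le2 .$$

With $s=\beta_1$ and $t=\beta_2/(2-\beta_1)$,

$$W_0=\operatorname{diag}\big((1-s)(1-t),\,1-t,\,1\big),\quad W_1=\operatorname{diag}(s,0,0),\quad W_2=\operatorname{diag}\big((1-s)t,\,t,\,0\big).$$

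At a feasible point with $\nabla f=(a_1,a_2,a_3)$, the test reads

$$(1-s)\big((1-t)a_1-t\big)=0,\qquad (1-t)a_2=0,\qquad a_3=0 .$$

It is consistent iff $a_3=0$, which is the correct condition. The Fritz John conditions hold for every $f$, and the Kuhn–Tucker conditions also require $a_1\ge0$ and $a_2=0$.

For $\nabla f=(0,1,0)$, the only multiplier is $(\beta_1,\beta_2)=(1,1)$. For $\nabla f=(1,0,0)$, the multiplier set is $\{s=1\}\cup\{t=1/2\}$. It has the shape of the letter T, so it is not homeomorphic to any convex set.

## 4. Stability of the Test

For any $x\in\mathbb R^n$, define the *backward error* $\eta(x)$ as the infimum of all $\varepsilon$ such that $x$ solves a program

$$\min_y\{f(y)+c_0\cdot(y-x):\ g^k(y)+c_k\cdot(y-x)\le u_k,\ k\in\mathcal P\}, \tag{11}$$

with $c\in\mathcal V$, $\|c\|\le\varepsilon$ and $|u_k|\le\varepsilon$. The restriction $c_k\in V_k$ means that no constraint acquires a dependence on a direction in which it was constant. Define the *residual*

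$$\rho(x)=\min_{\beta\in B}\ \max\Big\{\|W(\beta)v(x)\|,\ \max_{k\in\mathcal P}g^k(x)_+,\ \max_{k\in\mathcal P,\ \beta_k>0}|g^k(x)|\Big\}.$$

The expression being minimized is lower semicontinuous in $\beta$, so the minimum is attained. It is continuous in $x$, uniformly in $\beta$, so $\rho$ is continuous. Put $\chi=\max_{\beta\in B}\|W(\beta)\|$. This constant depends only on $D_1,\dots,D_m$, and $\chi\ge1$ by (3).

**Theorem 4.1.** For every $x\in\mathbb R^n$,

$$\eta(x)\le\rho(x)\le\chi\,\eta(x).$$

In particular, $\eta(x)=0$ iff $x$ solves Program (P).

**Proof.** Suppose that $x$ solves (11), with perturbations of size at most $\varepsilon$. The necessity part of Theorem 3.1 used only differentiability and the invariance of each constraint along $D_k$. These hold for (11). We obtain $\beta\in B$ with

$$W(\beta)(v(x)+c)=0,\qquad g^k(x)\le u_k,\qquad g^k(x)=u_k\ \text{ if }\beta_k>0 .$$

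Hence $\rho(x)\le\chi\varepsilon$.

For the other inequality, let $\beta$ attain $\rho(x)$, and let $K=\{k\in\mathcal P:\beta_k>0\}$. Then $\beta\in B(\mathcal T)$ for $\mathcal T=(K\cup\{0\},\,\mathcal P\setminus K)$, where an empty block is omitted. By Lemma 2.2, $\beta$ is a limit of points $\beta'=\pi\omega'$, where $\omega'$ has layers exactly $\mathcal T$. Let $\alpha$ be the weights of $\omega'$, and put

$$d=W(\beta')v(x),\qquad c_k=-P_kd .$$

The first relation in (6) is

$$\sum_{k\in K\cup\{0\}}\alpha_k(\nabla g^k(x)+c_k)=0,\qquad \alpha_0>0 .$$

Choose $u_k=g^k(x)$ for $k\in K$, and $u_k=g^k(x)_+$ otherwise. Then $x$ satisfies the Kuhn–Tucker conditions of (11), so it solves (11). We have $|u_k|\le\rho(x)$ and $\|c\|\le\|d\|$. Letting $\beta'\to\beta$ gives $\eta(x)\le\rho(x)$.

The last assertion follows because $\rho(x)=0$ iff $x$ is feasible and (7) is consistent. □

Example 3.1 shows that neither the Kuhn–Tucker residual nor the Fritz John residual satisfies such a two-sided estimate.

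Now let the data depend on a parameter $\xi\in\Xi\subset\mathbb R^s$. Consider the bilevel program

$$\min\{\psi(\xi,x):\ \xi\in\Xi,\ x\text{ solves (P}_\xi)\}. \tag{12}$$

Dempe and Dutta (Ref. 17) related (12) to its Kuhn–Tucker reformulation under Slater's condition, and showed that the equivalence can fail without it.

**Corollary 4.1.** Suppose that each (P$_\xi$) satisfies our standing assumptions, with cones $D_k$ independent of $\xi$. Suppose also that $g^k$, $\nabla_xg^k$ and $\nabla_xf$ are jointly continuous. Let $\Gamma$ be the set of triples $(\xi,x,\beta)$ such that $x$ is feasible for (P$_\xi$) and (7) holds. Then:

(i) $\Gamma$ is closed in $\Xi\times\mathbb R^n\times B$, and it projects onto the feasible set of (12). Thus minimizing $\psi$ over $\Gamma$ gives the same value and the same global solutions $(\xi,x)$.

(ii) A feasible pair $(\xi,x)$ is a local minimizer of (12) iff every triple $(\xi,x,\beta)\in\Gamma$ is a local minimizer of $\psi$ on $\Gamma$.

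**Proof.** Part (i) follows from Theorem 3.1 and the continuity of $W$. In (ii), necessity is immediate. If $(\xi,x)$ is not a local minimizer, choose better feasible pairs converging to it. Their multipliers have a cluster point $\beta\in B$. By (i), $(\xi,x,\beta)\in\Gamma$, and this triple is not a local minimizer. □

The corollary covers all perturbations of the right-hand sides. For these, closedness of the solution mapping is classical (see Ref. 18). The additional point here is that the multipliers also have cluster points.

**Example 4.1.** Faithful convexity cannot simply be dropped. On $\mathbb R$, let $f(x)=x$ and

$$g_\varepsilon(x)=(|x|-1)_+^2-\varepsilon(x-1)+\varepsilon^2/4 .$$

For $\varepsilon>0$, the only feasible point is $1+\varepsilon/2$, which is therefore optimal. For $\varepsilon=0$, the feasible set is $[-1,1]$, and the limit point $1$ is not optimal. Hence no closed conditions on values, gradients and multipliers from a compact set can characterize optimality throughout this family.

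## 5. Structure of the Multiplier Set

The Kuhn–Tucker multipliers form a convex set. By Example 3.1, this fails for $\Lambda(x)$ in every system of coordinates. We show that contractibility survives. The contraction is the analogue of adding a larger and larger multiple of a fixed multiplier.

Fix $Z\subset\mathcal V$. For disjoint $T,R\subset E$ with $T\neq\varnothing$, let $C(T,R)$ be the set of layered weights on $T$ such that

$$\sum_{k\in S_j}\alpha_kv_k\in V_{R\cup R_{j-1}}\qquad\text{for all }j\text{ and all }v\in Z. \tag{13}$$

**Lemma 5.1.** The set $C(T,R)$ is empty or contractible.

**Proof.** We use induction on $|T|$. Fix an element of $C(T,R)$. Let $S$ be its first layer, and let $\gamma$ be the weights on $S$, extended by zero to $T$.

Adjoin an index $*$, with weight $t$. Consider the continuous map

$$\Omega(T\cup\{*\})\to\Omega(T)\times[0,1]$$

given by restriction to $T$ and by

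$$\tau=\frac1{|T|}\sum_{k\in T}\frac{t}{t+\alpha_k}.$$

For a fixed restriction, $*$ either lies in one of its layers or forms a layer of its own. As $*$ moves from the last position to the first, $\tau$ increases strictly and continuously from $0$ to $1$. The map is therefore bijective, and by compactness it is a homeomorphism. (This is a real version of the forgetful map in Ref. 19.)

The map $(\alpha,t)\mapsto\alpha+t\gamma$ extends continuously to $\Omega(T\cup\{*\})\to\Omega(T)$. To see this, divide the numerator and denominator of

$$(\alpha_k+t\gamma_k)/(\alpha_l+t\gamma_l)$$

by the largest of the variables that occur with a nonzero coefficient. Both then have finite limits, which are not both zero. We obtain a homotopy $H:\Omega(T)\times[0,1]\to\Omega(T)$, and $H(\cdot,0)$ is the identity.

Let $\omega\in C(T,R)$, and suppose that $*$ lies in layer $S_j$. We allow $S_j=\varnothing$ to cover the case where $*$ is alone. After empty sets are discarded, $H(\omega,\tau)$ has the following layers:

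- $S_1,\dots,S_{j-1}$, with their old weights;
- $S_j\cup(S\setminus R_{j-1})$, with weights $\alpha_k\mathbf 1_{S_j}(k)+t\gamma_k$;
- $S_i\setminus S$ for $i>j$, with their old weights.

These layers satisfy (13). For the middle one, use $\sum_{k\in S}\gamma_kv_k\in V_R$ and the fact that the omitted terms lie in $V_{R_{j-1}}$. For the later ones, the omitted terms lie in $V_S$, and all of $S$ now precedes them. Thus $H$ preserves $C(T,R)$.

Finally, $H(\cdot,1)$ maps $C(T,R)$ into its subset of weights with first layer $(S,\gamma)$. This subset is a point if $S=T$. Otherwise, it is homeomorphic to the nonempty set $C(T\setminus S,R\cup S)$, which is contractible by induction. □

**Theorem 5.1.** For every $v\in\mathcal V$ and every ordered partition $\mathcal T$, the set

$$L=\{\beta\in B(\mathcal T):W(\beta)v=0\}$$

is empty or compact and contractible. In particular, $\Lambda(x)$ is compact and contractible at every least-violation solution $x$.

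**Proof.** Suppose that $L\neq\varnothing$. Let $\tilde L$ be the set of weights in $\Omega(\mathcal T)$ that certify $v$. With $Z=\{v\}$,

$$\tilde L=\prod_jC(T_j,\,T_1\cup\dots\cup T_{j-1}).$$

By Lemma 2.2, $\pi$ maps $\tilde L$ onto $L$. By Lemma 5.1, $\tilde L$ is contractible.

Let $\beta\in L$. By Lemmas 2.1 and 2.2, the fiber over $\beta$ consists of the weights in $\Omega(\mathcal T)$ that certify every element of $\mathcal N(W(\beta))$. It is a product of the same form, now with $Z=\mathcal N(W(\beta))$. So it is also contractible.

The sets $\tilde L$, $L$ and the fibers are compact and semialgebraic, hence triangulable (Ref. 20). Smale's theorem (Ref. 21) implies that a continuous surjection between compact connected polyhedra, whose fibers are contractible polyhedra, induces isomorphisms of all homotopy groups. By Whitehead's theorem, $L$ is contractible. □

We conclude with uniqueness. For disjoint $R,T,T'\subset E$, put

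$$\kappa(R;T,T')=r(R\cup T)+r(R\cup T')-r(R\cup T\cup T')-r(R)\ \ge 0 .$$

For singletons $T$ and $T'$, the nonzero values of $\kappa$ are the lattice lengths of the edges of $B$.

**Theorem 5.2.** Suppose that $\nabla f$ and the $\nabla g^k$ are locally Lipschitz, and that each number $\kappa(R;\{k\},\{l\})$ is either $0$ or at least $2m-1$. Then, for almost every $c\in\mathcal V$, the following holds simultaneously for all $u\in\mathbb R^m$. Every solution $x$ of

$$\min\{f(x)+c_0\cdot x:\ g^k(x)+c_k\cdot x\le u_k,\ k\in\mathcal P\}$$

has exactly one multiplier $\beta\in B$. This multiplier is a continuous function on the set of such pairs $(u,x)$.

Note that right-hand sides for which Slater's condition fails are included. The rank hypothesis holds, for example, when all $r(S)$ are multiples of one integer that is at least $2m-1$. When all $V_k=\mathbb R^n$, it reads $n\ge2m-1$. This is the dimension condition of Ref. 22 for the generic rank property of $m+1$ strongly convex functions.

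**Proof.** Adding $c_k\cdot x$ changes $D_k$ only if $a^k\notin\operatorname{range}A_k^t$ and $a^k+c_k\in\operatorname{range}A_k^t$. This confines $c_k$ to a hyperplane of $V_k$, and we exclude such $c$. Theorem 3.1 then gives existence of a multiplier. Continuity will follow from uniqueness and Corollary 4.1(i).

The identity

$$\kappa(R;T_1\cup T_2,T')=\kappa(R;T_1,T')+\kappa(R\cup T_1;T_2,T')$$

and its symmetric counterpart show that every value of $\kappa$ is $0$ or at least $2m-1$.

Call $v$ *exceptional* if there are disjoint sets $R,S$ with the following properties:

- $R$ is empty, or some layered weight on $R$ satisfies (5);
- two positive vectors $\alpha,\alpha'$ on $S$ satisfy $\sum_S\alpha_kv_k\in V_R$ and $\sum_S\alpha'_kv_k\in V_R$;
- some level set $T$ of $k\mapsto\alpha'_k/\alpha_k$ has $\kappa=\kappa(R;T,S\setminus T)>0$.

Fix $R,S,T$, and put $N=\sum_{k\in R\cup S}\dim V_k$. A layered weight on $R$ imposes $r(R)$ independent linear equations on $(v_k)_{k\in R}$. In the conditions on $S$, replace $\alpha'$ by $\alpha'-t\alpha$, with $t$ chosen so that this vector vanishes exactly on $T$. The conditions become block triangular, and their rank is at least

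$$[r(R\cup T)-r(R)]+[r(R\cup(S\setminus T))-r(R)]=r(R\cup S)-r(R)+\kappa .$$

The equations depend only on the layered weight on $R$ and on the plane spanned by $\alpha,\alpha'$. The number of parameters is thus at most

$$\max\{|R|-1,0\}+2(|S|-2)\le 2m-2<\kappa .$$

Therefore the corresponding tuples $(v_k)_{k\in R\cup S}$ form a semialgebraic set of dimension less than $N-r(R\cup S)$.

Suppose that $v(x)+c$ is exceptional for these sets. Then $c_k=v_k-\nabla g^k(x)$, $k\in R\cup S$, for one of these tuples. We may take $x\in V_{R\cup S}$, since the gradients involved are invariant along $D_{R\cup S}$. So $(c_k)_{k\in R\cup S}$ lies in a locally Lipschitz image of a semialgebraic set of dimension less than $N$, which has measure zero. Hence, for almost every $c$, no tuple $v(x)+c$ is exceptional.

Now let $v$ be nonexceptional. Suppose that two weights $\alpha,\alpha'$ with the same layers $\mathcal S=(S_1,\dots,S_s)$ certify $v$. For each level set $T$ of $\alpha'/\alpha$ in a layer $S_j$, we have $\kappa(R_{j-1};T,S_j\setminus T)=0$. On the face $B(\mathcal S)$,

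$$\beta(T)\le r(R_{j-1}\cup T)-r(R_{j-1}),$$

and likewise for $S_j\setminus T$. The two bounds add up to $\beta(S_j)$, so both are equalities. Thus $e^J(T)$ is the same for all $e^J$ on this face, and so is $(\alpha')^{e^J}/\alpha^{e^J}$. By Lemma 2.2(ii), the two weights have the same image under $\pi$.

There are finitely many ordered partitions, so $\{\beta\in B:W(\beta)v=0\}$ is finite. By Theorem 5.1, it is connected. It therefore has at most one point. □

**Remark 5.1.** In conclusion, the cones of constancy alone determine a compact multiplier space for all objective functions and all right-hand sides. We make no claim about computational cost. The polytope $B$ may have exponentially many facets, $W(\beta)$ is defined implicitly, and $\chi$ may be large. Nor do we claim that the subspace in Remark 3.1 contains the one in Ref. 3. The gain is that the test needs no knowledge of $\mathcal P^=$, and that its solutions persist in the limit when $\mathcal P^=$ changes.
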